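# A polynomial-time (14/13 + ε)-approximation for two-machine unit-time job shops with a conflict graph and jobs of even length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization in the two-machine job shop with unit-time operations and an arbitrary conflict graph, where consecutive operations of a job use different machines. Tellache and Azerine obtained the ratio 4/3 when every job has exactly two operations. For every fixed ε > 0, we give a deterministic polynomial-time (14/13 + ε)-approximation algorithm that applies whenever every job has an even number of operations. For jobs of arbitrary lengths we obtain the ratio 4/3. The first algorithm also approximates the travelling salesman problem with distances one and two within 14/13 + ε in polynomial time, improving Zhong's ratio 11/10 + ε.

## 1. Introduction

In a job shop, each job visits the machines along a prescribed route. Jobs may also compete for other resources, so that certain pairs cannot run at the same time. These pairs form the edges of a conflict graph.

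We consider the problem $J2|ConfG=(V,E),\,p_{ij}=1|C_{\max}$ of Tellache and Azerine [1]. A job is a chain of unit-time operations that alternate between machines $M_1$ and $M_2$, and it may start on either machine. Two operations may overlap only if they use different machines and belong to distinct nonconflicting jobs. The input lists all $N$ operations, and the optimal makespan satisfies $C^*_{\max}\ge N/2$.

Theorem 3 of [1] gives a 4/3-approximation when every job has two operations. We improve both the ratio and the range of instances. We first reduce the problem, for arbitrary job lengths, to an exact covering problem. This yields the ratio 4/3 for all instances. Our main result is a polynomial-time (14/13 + ε)-approximation when all job lengths are even. The degree of the polynomial depends on ε and is very large.

Section 2 discusses earlier work. Section 3 gives the reduction, Section 4 proves the main result, and Section 5 concludes.

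## 2. Literature review

The two-machine unit-time flow shop with conflicts is equivalent to minimum path cover and is strongly NP-hard [2]. Chen et al. [3] approximated it within 4/3. The extension to both routes in [1] doubles the edges between jobs of opposite routes. We use the same multigraph.

Path covers connect the flow shop to the (1,2)-TSP, for which the ratios 7/6 [4] and 8/7 [5, 6] are known. Zhong [7] recently obtained 11/10 + ε with $k$-Opt, and no fixed $k$ does better than 11/10 [8]. These results concern a single route.

Our analysis borrows several ideas. Moving a local optimum towards an optimum by parallel neutral exchanges, and then undoing the irrelevant exchanges, is the method of Zhong [7] and of Noguchi and Terao [9]. Lemmas 4 and 5 refine Zhong's ten-vertex bound, using the rotations of Pósa and Thomason [10, 11]. Searching for improvements of logarithmic size by colour coding [12] comes from set packing [13, 14, 15]. The first part of the proof of Lemma 9 is a version of a lemma of Berman and Fürer [16]. Our main additions are the ordering and counting arguments of Sections 4.4 and 4.5, together with a local certificate of acyclicity that keeps the search polynomial.

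## 3. Reduction to a covering problem

Cut each job, from its beginning, into *pieces* of two consecutive operations. A job of odd length ends with a *short* piece of one operation. The *colour* of a piece is the machine on which it starts, which is also the first machine of its job.

Let $\mathcal H$ be the following multigraph on the pieces. Two pieces of distinct nonconflicting jobs are joined by one edge if their colours agree, and by two edges otherwise. A *cover* is an edge set in which the degree of each piece is at most its number of operations. It is *feasible* if no component is a monochromatic cycle or a path joining two distinct short pieces of the same colour.

**Theorem 1.** *For every two-machine unit-time instance, $C^*_{\max}=N-\max|F|$, where $F$ ranges over the feasible covers. A feasible cover $F$ can be converted in polynomial time into a schedule of length $N-|F|$.*

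*Proof.* By rounding start times down, we may assume that a schedule consists of unit slots. For each slot with two operations, draw an arc from the piece on $M_1$ to the piece on $M_2$. The components are directed paths and cycles. A path between short pieces starts with colour 1 and ends with colour 2. The earliest slot of a cycle contains the first operations of two pieces, so their colours differ. In particular, pieces of equal colour are never paired twice. The arcs thus form a feasible cover $F$, and the makespan is at least $N-|F|$.

Conversely, orient each component of a feasible cover $F$ so that short pieces of colour 1 start their paths and those of colour 2 end them. Each arc pairs an operation on $M_1$ with one on $M_2$. Identify the pieces of each job and add a vertex $*$. Represent an unpaired operation by an arc to $*$ if it uses $M_1$, and from $*$ otherwise. It remains to order these $N-|F|$ arcs.

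The *phase* of a job is initially its first machine, and it flips after each operation. An arc is *ready* if its tail is $*$ or has phase 1, and its head is $*$ or has phase 2. A simple path from $*$ or phase 1 to $*$ or phase 2 contains a ready arc. Executing that arc leaves at most two shorter paths of the same kind. Hence the whole path can be executed, and only the phases of its ends change. It follows that a cycle containing both phases can be executed without changing any phase.

Decompose the digraph into such paths, possibly closed at $*$, and simple cycles avoiding $*$, with each odd job at the end of exactly one path. Execute the paths one after another. By feasibility of $F$, a component without such a path contains both colours. One of its cycles therefore contains both phases, and we execute it.

Now take a remaining cycle that shares a job with an executed arc. If all its phases agree just before that arc, then the arc flips exactly one of them. The cycle can therefore be inserted just before or just after the arc. By connectivity, all cycles are eventually inserted. ∎

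**Theorem 2.** *The two-machine unit-time problem with arbitrary job lengths has a polynomial-time 4/3-approximation algorithm.*

*Proof.* Delete the edges between short pieces of equal colour. Find a largest cover in which no piece has two short neighbours of equal colour. Every feasible cover satisfies these restrictions.

This is a $b$-matching problem [17]. For each piece $z$ with two operations and each colour $i$, add a path $z,z_i,z_i'$ whose two new vertices have capacity one. Redirect to $z_i'$ the edges that join $z$ to short pieces of colour $i$. Each gadget adds exactly one to the optimum.

Every offending component of the resulting cover has at least six operations. Deleting one edge from each gives a feasible cover and loses at most $N/6\le C^*_{\max}/3$. ∎

## 4. Approximation algorithm for jobs of even length

**Theorem 3.** *Fix $\varepsilon>0$. For two-machine unit-time instances in which every job has even length, a deterministic polynomial-time algorithm finds a schedule with*
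$$C_{\max}\le C^*_{\max}+\Big(\frac1{13}+\varepsilon\Big)\frac N2\le\Big(\frac{14}{13}+\varepsilon\Big)C^*_{\max}.$$

Here $\mathcal H$ has $n=N/2$ vertices. A feasible cover is an edge set of maximum degree two with no monochromatic cycle. Let $O^*$ be a largest one. By Theorem 1, it suffices to find a feasible $F_0$ with
$$|F_0|\ge |O^*|-(1/13+\varepsilon)n. \tag{1}$$

We use local search. The analysis first accounts for five vertices at each end of a path of the current solution. It then shows that blocking all improvements takes three further vertices per path.

Assume $\varepsilon\le1$, and set
$$L=\lceil13/\varepsilon\rceil,\qquad \gamma=10L\,4^{5L+3},\qquad \rho=2\gamma L.$$
All constants below depend only on $\varepsilon$.

### 4.1. The algorithm

A *state* $(F,A,\varphi)$ consists of:

- an edge set $F$ of maximum degree two;
- a set $A$ of directed *spare edges* outside $F$, whose tails are distinct and have $F$-degree at most one;
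- a real *height* $\varphi(v)$ for each vertex.

Heads of spare edges are *marked*. An edge is *pure* if its ends are unmarked and have the same colour. We require that no vertex have two pure $F$-edges leading to vertices of at least its own height.

A *stretch* is a component of the graph of unmarked vertices and pure $F$-edges. Each stretch is thus a path whose heights first rise and then fall. The *size* of the state is $|F|$.

Every state yields a feasible cover of the same size. Indeed, each monochromatic cycle has a marked vertex. Add a spare edge entering that vertex and delete a cycle edge there. This attaches the opened cycle to the end of a path, and different cycles use different tails. Conversely, a feasible cover becomes a state by taking $A=\varnothing$ and numbering the vertices $1,\dots,n$ along the stretches.

The *record* of a vertex consists of its height and its incident edges in $F$ and $A$. Validity of a state can be checked on the records of each closed neighbourhood. Let $\operatorname{ch}(\sigma,\sigma')$ be the set of vertices whose records differ in two states.

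Let $\sigma=(F,\varnothing,\varphi)$ come from a feasible cover. A larger state $\sigma'=(F',A',\varphi')$ is a *thin improvement* if there are at most $c\log(2n)$ disjoint *layers* of at most $w$ vertices each such that, in the graph $F\cup F'\cup A'$:

- the layers contain every vertex within distance two of $\operatorname{ch}(\sigma,\sigma')$;
- every edge with an end within distance one of that set joins equal or consecutive layers.

The constants $c,w$ are taken large enough for Lemma 2 and Section 4.6. The algorithm starts from the empty cover. While a thin improvement exists, it finds one and converts it into a feasible cover. There are at most $n$ iterations.

**Lemma 1.** *A thin improvement can be found in polynomial time if one exists.*

*Proof.* Only comparisons between heights matter, so new heights may be taken among the multiples of $1/(n+1)$ in $(0,n+1)$. There are then polynomially many choices for a layer together with its new records.

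For disjoint layers, all requirements can be checked on three consecutive layers. At each vertex that is changed or adjacent to a changed vertex, we check that its neighbours are present, that their records agree on shared edges, and that the state conditions hold. The change in size is half the sum of the changes in degree.

Put $k=\lceil wc\log(2n)\rceil$. In time $2^{O(k)}n^{O(1)}$ one can construct a family of $k$-colourings such that every set of at most $k$ vertices is coloured injectively by some member [12]. For each member, use dynamic programming over the number of layers, the last two layers and the set of colours used. Forbid repeated colours and maximize the change in size. ∎

### 4.2. Reaching a stable state

Let $F_0$ be the output and $\sigma_0$ its state. From now on all states use only edges of $U=F_0\cup O^*$. Distances are measured in $U$, which has maximum degree four. Define
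$$\Phi=4^{\rho+1}\big(|F|-|(F\cup A)\setminus O^*|\big)-|A|.$$
A *step centred at $v$* passes to another state, changes records only within distance $\rho$ of $v$, increases $\Phi$, and does not decrease the size. A vertex is *stable* if no step is centred at it.

**Lemma 2.** *There are a constant $R$ and a state $\sigma$ of size $|F_0|$, with distinct heights and at most $n/L$ unstable vertices, with the following property. For every larger state $\sigma'$, there is a state $\sigma''$ larger than $\sigma_0$ such that $\operatorname{ch}(\sigma_0,\sigma'')$ lies within distance $R$ of $\operatorname{ch}(\sigma,\sigma')$.*

*Proof.* While more than $n/L$ vertices are unstable, choose a maximal set of them at pairwise distances greater than $2\rho+2$. Perform one step at each, simultaneously. No closed neighbourhood meets two steps, so the result is a state. A small perturbation of the changed heights keeps all heights distinct. Each round raises $\Phi$ by $\Omega(n)$, and $|\Phi|=O(n)$. The number of rounds is therefore bounded by a constant $T$.

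Let $\sigma_t$ be the state after round $t$, and let $\sigma'$ be larger than $\sigma_t$. In $\sigma'$, undo every step of round $t$ whose changed vertices are at distance greater than two from $\operatorname{ch}(\sigma_t,\sigma')$. Every closed neighbourhood then agrees with $\sigma'$ or with $\sigma_{t-1}$. We obtain a state larger than $\sigma_{t-1}$, differing from it only within distance $2\rho+2$ of $\operatorname{ch}(\sigma_t,\sigma')$. Iterating gives the property with $R=T(2\rho+2)$.

If some step increased the size, the same argument would give a thin improvement of $\sigma_0$ with a single layer. Hence the size remains $|F_0|$. ∎

Fix this state $\sigma=(F,A,\varphi)$. A stretch is *long* if it has more than $L$ vertices, and *short* otherwise.

**Lemma 3.** *Every stable tail is an end of a long stretch.*

*Proof.* Let $tz$ be a spare edge with stable tail $t$. If $t$ or $z$ is a marked vertex of degree at most one, remove the spare edges entering it and give it a very low height. This is a step. Thus $t$ is an end of a stretch $P$, and $z$ has degree two.

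Suppose $P$ is short. At most one $F$-edge joins $z$ to $P$. Delete an $F$-edge at $z$, choosing that edge if it exists. Move $tz$ into $F$ and drop the other spare edges entering $z$. Give $z$ and $P$ very low heights, decreasing away from $z$. This is again a step, a contradiction. ∎

There are consequently at most $3n/L$ marked vertices. Obtain $O$ from $O^*$ by deleting the edges outside $F$ that meet an unstable vertex, a marked vertex or an end of a long stretch. Then
$$|O|\ge|O^*|-12n/L. \tag{2}$$
Edges of $F\setminus O$, $O\setminus F$ and $F\cap O$ are called *old*, *new* and *common*, respectively. No new edge meets a tail. Put $\Delta=|O|-|F|$.

### 4.3. The ends of the paths

A *tip* is a vertex of $F$-degree at most one that meets a new edge. A tip $u$ is stable and is an end of a short stretch $P$.

A *variant* of $P$ is a path $\tilde P\subseteq F\cup O$ with the same vertices and the same old edges. We also require that replacing $P$ by $\tilde P$ give a set $\tilde F$ of maximum degree two and change no edge at a tail.

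**Lemma 4.** *Let $t$ be an end of a variant, of degree at most one in $\tilde F$, and let $tv\in O\setminus\tilde F$. Then $v$ lies on $\tilde P$ and has degree two. Its edge towards $t$ belongs to $O$, and its other edge is old. If the other end $t'$ and an edge $t'v'$ satisfy the same hypotheses, then $v$ precedes $v'$ from $t$.*

*Proof.* Neither $t$ nor $v$ is a tail. Suppose we can add $tv$ and delete at most one old edge, keeping degrees at most two and leaving no cycle inside $V(P)$. Then $V(P)$ forms a stretch or hangs as a path from part of another stretch. Changing heights on $V(P)$ gives a step centred at $u$, which is impossible.

If $v$ has degree at most one, such a change exists, because any monochromatic cycle created contains an old edge. So $v$ has degree two, and at least one of its edges is old. Exchanging any old edge at $v$ for $tv$ must create a cycle inside $V(P)$. This proves the first assertions.

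They also imply $v\ne v'$. If $v'$ precedes $v$, delete the old edges at $v,v'$ and add $tv,t'v'$. The result is a single path on $V(P)$, which gives a step. ∎

In this situation, adding $tv$ and deleting the edge at $v$ towards $t$ produces another variant. We call this a *rotation*.

For each tip $u$, choose a new edge $uv$, its *chord*, and let $f$ be the old edge at $v$. By Lemma 4, the $F$-paths from $u$ to $v$ are disjoint for distinct tips. Each contains an old edge, since $O$ is feasible.

Let $g_x$ be the first old edge of this path, starting at $x$, and let $g_y$ be the last, ending at $y$. The common paths from $x$ to $u$ and from $v$ to $y$, joined by the chord, form a path of $O$. We call it a *hook*. The vertices $x,y,v$ are distinct, although $x=u$ is possible. The hook is *simple* if $g_x=g_y$, and *compound* otherwise. Its *links* are the new edges at $x$ and $y$ other than the chord.

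Vertices outside hooks are *plain*. A pure edge of $F\cup O$ between plain vertices is *inner*. A plain vertex is *idle* if it has two common inner edges. Let $Z$ be the set of plain vertices that are not idle.

**Lemma 5.** $|Z|\le n-10\Delta$.

*Proof.* Call a vertex an *anchor* if it has no old edge or has $O$-degree at most one.

Starting at a tip $u$, rotate along its chord. While the new end is not an anchor, rotate along its $O$-edge other than the one just deleted. The edges added and deleted trace a nonreversing monochromatic walk in $O$. This walk is a path, so it stops at an anchor different from $u$.

If $u$ is an anchor, take it as a second one. Otherwise repeat the procedure from $P$ using the other new edge at $u$. The two anchors are distinct because $O$ has no monochromatic cycle. Neither is the far end of $P$.

Anchors assigned to different tips are distinct as well. This is clear on different stretches. For two tips on one stretch, perform the first procedure and then the second. The second still stops at the first anchor at positive even distance along $O$. The two anchors are then opposite ends of a variant.

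Give each vertex $z$ the weight $\mathbf 1[z\notin Z]+5(2-\deg_O z)$. The total weight is $n-|Z|+10(n-|O|)$. We show that each of the $n-|F|$ paths of $F$ has weight at least ten.

By Lemma 4, an isolated vertex is not a tip, so it has weight at least ten. On any other path, an end that is not a tip has $O$-degree at most one and contributes five. For a tip, the vertices $x,y,v$ contribute three, and each of its two anchors contributes a further unit. Indeed, an anchor of $O$-degree two has no old edge. It therefore differs from the vertices $x,y,v$ of every hook, and it is idle or lies in a hook. Comparing total weights proves the lemma. ∎

### 4.4. Ordering the plain vertices

On the plain vertices, the inner $F$-edges form paths called *strands*, and the inner $O$-edges form paths called *runs*. Single vertices count as paths.

Each component of all inner edges with at most $L$ vertices is a *small zone*. The remaining components together form the *large zone*. Long stretches are strands of the large zone. A hook is *enclosed* if it has two pure links leading to plain vertices of the same zone.

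A *listing* of a zone is a linear order in which each vertex has one of three types:

1. it has exactly one earlier neighbour on its strand;
2. it is an *entry*, meaning that it is the first vertex of its strand and has an earlier neighbour on its run;
3. it is the first vertex of its strand and is declared a *root*.

Vertices of types 1 and 3 are *principal*. Of two neighbours on a strand, the later one is principal. We will also use the following immediate fact.

**(E)** From an entry, one direction of its run leads through entries to an earlier principal vertex.

A partial listing can be completed with no further root in any component that it already meets. Extend a partly listed strand if there is one, and otherwise enter a new strand along a run.

In the large zone, first list the vertices of all long stretches by decreasing height, with their peaks as roots. Completing this listing uses at most $n/L$ roots in total.

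A *segment* is a path of $O$ between two principal vertices, all of whose edges are pure, and whose interior consists of entries and simple enclosed hooks. Every run contains a principal vertex, so a segment contains at most one hook. It is *bare* if it contains none. A segment is *owned* by its later end.

Call a vertex *light* if it owns exactly one segment and that segment is bare. By (E), a segment starting at a principal vertex with a common edge is owned by that vertex exactly when the edge leads to its earlier strand neighbour. Such a segment is bare. Idle vertices cannot be entries, so every idle vertex other than a root is light.

**Lemma 6.** *Every small zone has a listing with one root for which one of the following holds:*

*(a) all idle vertices and at least one further vertex are light;*

*(b) there is no idle vertex, and no vertex owns two bare segments.*

*Proof.* If the zone has a common inner edge, begin by listing a maximal path of such edges from one end. The root is not idle. The other end is not idle either, and it is light, because a second owned segment would close a monochromatic cycle of $O$. This gives (a).

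Otherwise there is no idle vertex. Take any listing with one root. If (b) fails, some vertex $z$ owns two bare segments. Let $z_0$ be its earlier strand neighbour.

Consider sets $W\not\ni z$, connected by inner edges, that contain $z_0$ and meet each strand in a possibly empty subpath. Require that the run of $z$ reach $W$ in both directions, first at $z_1$ and $z_2$. Require also that the intervening vertices other than $z$ lie on distinct strands disjoint from $W$. The vertices earlier than $z$ form such a set. Choose a smallest one, and list it from the root $z_0$.

Removing the last vertex preserves connectivity and the subpath condition. By minimality this vertex is $z_1$ or $z_2$, say $z_2$. It is not an entry, since otherwise we could remove it and use the next vertex of the run as $z_2$.

Now list $W-z_2$, followed by the remaining vertices of the run from $z_1$ through $z$ to $z_2$, and complete the listing. By (E), $z$ owns a bare segment in the direction of $z_1$. Its other segment ends at the later principal vertex $z_2$. Thus $z$ is light and (a) holds. ∎

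Fix these listings. Give every plain vertex two *$F$-slots* and two *$O$-slots*, occupied by its edges or left empty. At a vertex of type 1, the *front* is the $F$-edge to its earlier strand neighbour. At a root that owns a segment, fix any old edge as the front.

We pair the $F$-slots with the $O$-slots at each plain vertex, always pairing a common edge with itself. A vertex that owns two segments first *sacrifices* one, by the first applicable rule:

- if one starts with a common edge, sacrifice the other;
- if both are bare, sacrifice either;
- if exactly one contains a hook, sacrifice it;
- if both contain hooks, decide by an independent fair coin.

The first edge of an owned segment that is not sacrificed is paired with the owner's front. All remaining choices are fixed arbitrarily. Plain vertices are not tips, so every new edge is paired with an old edge.

If a sacrificed segment is bare, we *discard* its first edge, which is new. Otherwise its hook is *cut*. A cut is *forced* if it was not decided by a coin.

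A slot not occupied by an inner edge is a *port*. Following pairings and inner edges alternately gives closed trails and open trails, with each open trail joining two ports. A trail and its ports are *dead* if the trail contains a discarded edge, and *live* otherwise.

The ports *of an enclosed hook* are the slots of its links at their plain ends. For a compound hook, they also include the slots of $g_x$ and $g_y$ at their plain ends. Let $d$ be the number of dead ports, $\ell$ the number of live ports of enclosed hooks, and $q$ the number of forced cuts. We claim that, for every outcome of the coins,
$$3d+\ell+2q\le 2|Z|+4n/L. \tag{3}$$

Consider a zone $Y$ with $r$ roots and with $s$ strands and runs in total. It has $2s$ ports. Each run has one more principal vertex than bare segments, so there are $|Y|-s+r$ bare segments. Counting them by their owners gives
$$2D+q_Y+I=|Y|-s+r,$$
where $D$, $q_Y$ and $I$ count the discards, forced cuts and light vertices in $Y$.

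Let $d_Y$ and $\ell_Y$ count all dead and all live ports of $Y$. Since $d_Y\le2D$,
$$3d_Y+\ell_Y+2q_Y\le4D+2s+2q_Y=2(|Y|-I+r).$$

In case (a), the right side is at most $2|Y\cap Z|$. For the large zone, it is at most $2|Y\cap Z|+4n/L$. In case (b), it is at most $2|Y\cap Z|+2$, and all ports are live. The runs and enclosed hooks of such a zone form paths in $O$, whose ends supply two live ports not counted in $\ell$. Summing proves (3).

### 4.5. The exchange graph

After tossing the coins, choose one of $g_x,g_y$ as the *gate* of each hook. For a compound hook, this amounts to choosing the end $x$ or $y$:

- If the hook is enclosed, choose an end with a dead port whenever there is one.
- If it is not enclosed, choose an end with no pure link to a plain vertex, if possible. Otherwise the two links lead to different zones. Choose an end whose link leads outside the zone of the strand between $g_x$ and $g_y$.

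A hook is *safe* if it is not enclosed, or if it is simple and not cut.

The *exchange graph* $\Gamma$ has the old edges as nodes and the undiscarded new edges as edges. A chord joins $f$ to the gate of its hook. Any other new edge joins the old edges assigned to its two ends. At a plain vertex this is the paired edge, and at $x$ or $y$ it is $g_x$ or $g_y$. Gates have degree at most three, and all other nodes have degree at most two.

A subgraph of $\Gamma$ is *proper* if its nodes of degree three are gates of safe hooks and are at pairwise distances greater than $5L$ in $U$.

**Lemma 7.** *For a proper subgraph with node set $X$ and edge set $S$, there is a state with edge set $F'=(F\setminus X)\cup S$ that differs from $\sigma$ only within distance $2L$ of $X$. Moreover, $\Gamma$ has no cycle of length at most $\gamma$.*

*Proof.* Every end of an added edge replaces its own old edge, except for the end of a chord at its tip. Thus $F'$ has maximum degree two.

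Call a stretch *touched* if it meets an edge of $X\cup S$. Untouched stretches will remain unchanged. Call a hook a *junction* if its gate has degree three in the subgraph. We first ensure that no stretch passes through any other hook on a touched stretch.

- If its chord is not in $S$, make the chord a spare edge from $u$ to $v$. One part of the hook ends at $u$, and the other at the marked vertex $v$.
- If its chord is in $S$, then $f$ and the gate are deleted, and at some end $z$ of the gate no edge replaces it. If $z$ lies in the hook, the path ends there. Otherwise make the gate a spare edge from $z$ to the hook.

All tails remain distinct and have degree at most one. Let $Q$ be a component of the resulting pure $F'$-edges on touched stretches.

Suppose $Q$ passes through a junction that is not enclosed. By the choice of gate, in one direction it stops, enters another hook, or enters a small zone different from the zone in the other direction. Junctions are far apart. Hence that other hook is not a junction, and that small zone is adjacent to no other junction. In this direction, $Q$ ends without meeting a long stretch of $\sigma$.

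We claim that $Q$ is not a cycle, and that it does not contain three vertices of long stretches of $\sigma$ with the middle one lowest. Otherwise, let $Q'$ be the cycle, or the subpath between the outer two vertices. Every hook meeting $Q'$ is an enclosed junction, so it is simple, uncut and traversed along $O$.

There is a principal vertex on $Q'$, since a cycle without one would lie in $O$. Let $z$ be the latest. It is not an end of $Q'$, because long stretches were listed first and by decreasing height. Consider either edge $e$ of $Q'$ at $z$.

If $e\in F$, it is the front of $z$, since a later strand neighbour would be principal. If $e$ is new, follow $Q'$ from $z$ along $e$ to the next principal vertex. Either this path lies in $O$ and is a segment owned by $z$, or it leaves $O$ by an old edge at an entry $\tau$. In the latter case $\tau$ precedes its strand neighbour, and hence precedes $z$. By (E), the run continues beyond $\tau$ to a principal vertex earlier than $z$.

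In both cases $e$ starts a segment owned by $z$. That segment is not sacrificed, because $e\in S$ and any hook on it lies on $Q'$. So $e$ is paired with the front. However, $F'$ cannot contain both the front and a new edge paired with it. This proves the claim.

We may therefore keep all heights on long stretches and extend them along each $Q$ so that they first rise and then fall. Only touched short stretches receive new heights. This proves the first assertion.

Finally, a cycle of $\Gamma$ is proper and gives a state of the same size. At least one old edge disappears from $F\cup A$, because a gate becomes spare only when the corresponding $f$ disappears. For a cycle of length at most $\gamma$, all changes lie within distance $\rho$ of an end of a new edge, and fewer than $4^{\rho+1}$ spare edges are added. This would be a step centred at a stable vertex. ∎

The *excess* of a graph is its number of edges minus its number of nodes.

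**Lemma 8.** *If $\Delta\ge(1/13+1/L)n$, then for some outcome of the coins $\Gamma$ has a proper subgraph of excess at least $n/\gamma$.*

*Proof.* Before discarding edges, the excess is $\Delta$. On each dead open trail, remove everything from the first discarded edge to the last. This costs one unit of excess. Removing a dead closed trail costs nothing. Hence $\Gamma$ has a subgraph of excess $\Delta-d/2$.

Let $C$ be obtained from $\Gamma$ by repeatedly deleting nodes of degree at most one. It has at least $2\Delta-d$ nodes of degree three.

Call a hook *bad* if it is not safe and all its ports are live, and let $b$ count the bad hooks. Any other unsafe hook has a dead port at its gate. The trail from that port is a pendant path of $\Gamma$ up to its first discarded edge, so the gate does not have degree three in $C$. Thus at least $2\Delta-d-b$ gates of safe hooks have degree three in $C$.

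We bound $b$ in expectation. A bad compound hook has four live ports. A bad hook with a forced cut has two live ports and contributes one to $q$.

Next consider a hook whose cut is decided by a coin at $z$. If its two ports lie on one live trail, that trail and the gate form a cycle of $\Gamma$. These cycles are disjoint, so there are at most $n/\gamma$ such hooks.

Suppose instead that the hook is bad and its ports lie on different trails. Flipping the coin at $z$ makes the hook uncut and leaves at least one of its ports live. Indeed, a trail avoiding $z$ is unchanged. If both trails pass through $z$, they are merely reconnected to each other there. Flipping the coin preserves probabilities, so the expected number of live ports of this hook is at least three times the probability of the event considered.

Together these observations give $3\,\mathbb E b\le\mathbb E\ell+q+3n/\gamma$. By (3), some outcome satisfies $3(d+b)\le2|Z|+7n/L$. For this outcome, Lemma 5 yields
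$$2\Delta-d-b\ \ge\ \frac{26\Delta-2n-7n/L}{3}\ \ge\ \frac nL.$$

Greedily choose a set $J$ of these gates, at pairwise distances greater than $5L$ in $U$, such that no path of $C$ between two of them has fewer than two interior nodes of degree three. Each choice excludes at most $4^{5L+3}$ nodes, so $|J|\ge10n/\gamma$.

Consider a component of $C-J$ joined to $J$ by $j$ edges. Inside a spanning tree of the component, pair up these edges by edge-disjoint paths, omitting one if $j$ is odd. The paths are node-disjoint because degrees are at most three.

If $j\in\{1,3\}$, the component has at least $\gamma$ nodes. Otherwise, by Lemma 7, it would be a tree attached to $j$ distinct members of $J$, with exactly $j-2$ nodes of degree three in $C$. This is impossible for $j=1$ and contradicts the choice of $J$ for $j=3$.

At most $3|J|/5+n/\gamma$ edges are therefore omitted. The set $J$, the retained attaching edges and the chosen paths form a proper subgraph. Its excess is at least
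$$\tfrac12\big(|J|-3|J|/5-n/\gamma\big)\ge n/\gamma.\qquad∎$$

### 4.6. Extracting a thin improvement

Call a node set *dense* if it spans more edges than it has nodes.

**Lemma 9.** *Fix $\delta>0$ and $k$. Let $G$ and $\Pi$ be multigraphs of maximum degree at most $k$ on the same $m\ge1$ nodes, with $|E(G)|\ge(1+\delta)m$. Then $G$ has a dense set that can be partitioned into $O(\log 2m)$ layers of size $O(1)$, so that every $\Pi$-edge within the set joins equal or consecutive layers. The constants depend only on $\delta$ and $k$.*

*Proof.* Pass to a minimal nonempty induced subgraph satisfying the edge inequality. By minimality, more than $\delta|X|$ edges leave any nonempty set $X$ that is not dense. Connected subsets of a connected nondense set are nondense. Hence a nondense ball of radius $r$ has at least $a^r$ nodes, where $a=1+\delta/k$.

Some ball of radius $O(\log 2m)$ is therefore dense. Take two edges outside a breadth-first tree of this ball, together with the tree paths from their ends to the centre. This gives a connected subgraph of excess one whose breadth-first layers have at most four nodes. We will apply this observation to a second graph.

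Choose a constant $r$ with $\delta a^r\theta>4$, where $\theta=1/(2k(4r+2))$. If some ball of radius $2r$ is dense, use it as a single layer.

Otherwise, choose a maximal set of $h$ centres at pairwise distances greater than $2r$. Then $m\ge ha^r$. Breadth-first search from the centres partitions $G$ into trees of depth at most $2r$, called *cells*. No cell is dense, so at least $\delta m$ edges join different cells.

The *route* of such an edge consists of the edge and the two tree paths to the centres. Its nodes have $\Pi$-neighbours in at most $k(4r+2)$ cells. Select each cell independently with probability $\theta$. Keep an edge if both its cells are selected and no other selected cell contains a $\Pi$-neighbour of its route.

Each edge is kept with probability at least $\theta^2/2$. By the choice of $r$, some outcome has more than twice as many kept edges as selected cells. The resulting multigraph on the selected cells has bounded degree. The observation gives a connected subgraph $\Theta$ of excess one with $O(\log 2m)$ layers of at most four cells, whose edges join equal or consecutive layers.

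The routes of the edges of $\Theta$ form a subtree in each of its cells, so their union is dense. Give each node the layer of its cell. If two of these nodes are $\Pi$-adjacent and lie in different cells, the keeping rule forces those cells to be the ends of an edge of $\Theta$. ∎

*Proof of Theorem 3.* Suppose that (1) fails. By (2), $\Delta\ge(1/13+1/L)n$. Lemma 8 gives a proper subgraph $G$ with at most $n$ nodes and excess at least $n/\gamma$.

Put $R'=R+2L+2$. Join two nodes in $\Pi$ if their distance in $U$ is at most $2R'+1$. This graph has bounded degree, so Lemma 9 applies with $\delta=1/\gamma$. Let $X$ be the resulting dense set.

The subgraph $G[X]$ is proper. Lemma 7 turns it into a state larger than $\sigma$. Lemma 2 then gives a state larger than $\sigma_0$ that differs from it only within distance $R'-2$ of $X$.

Assign each vertex within distance $R'$ of $X$ to the layer of a nearest member of $X$. There are $O(\log 2n)$ layers of bounded size. By the definition of $\Pi$, adjacent assigned vertices lie in equal or consecutive layers. This is a thin improvement of $\sigma_0$, contradicting termination. Thus (1) holds, and Lemma 1 gives the running time. ∎

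**Corollary 1.** *For every fixed $\varepsilon>0$, both $F2|ConfG=(V,E),\,p_{ij}=1|C_{\max}$ and the symmetric (1,2)-TSP have deterministic polynomial-time $(14/13+\varepsilon)$-approximation algorithms.*

*Proof.* The flow shop is a special case of Theorem 3. For the (1,2)-TSP on $n$ cities, let $\mathcal H$ consist of the edges of length one, with all vertices of the same colour. If the optimal tour has length $\tau\ge n$, then $|O^*|\ge2n-\tau-1$. By (1), joining the paths of $F_0$ gives a tour of length at most $2n-|F_0|\le\tau+1+(1/13+\varepsilon)n$. Solve instances with $n<1/\varepsilon$ exactly and rescale $\varepsilon$. ∎

## 5. Conclusions

For two machines, unit-time operations and arbitrary conflict graphs, we obtained the ratio 14/13 + ε when all job lengths are even, and 4/3 in general. Jobs of odd length introduce forbidden paths as well as forbidden cycles, and our local search analysis does not cover them. Improving the ratio for these instances remains open, as does reaching 14/13 + ε with a practical running time.
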